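# SHORT PROOFS OF THE SUBMODULAR GUARANTEES FOR LLM MEMORY COMPRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SOMC framework selects memory for a language model by maximizing a monotone submodular utility under a token budget. Its main theorem gives the algorithm STATIC-SMK the ratio $\max\{1/2-\epsilon,\,1-e^{-(1-\epsilon)(1-\beta)}\}$, where $\beta$ is the largest chunk cost as a fraction of the budget. Existing proofs follow the solution chunk by chunk and distinguish the ways in which it can run out of room. We give a shorter, self-contained proof for the unchanged algorithm. It rests on one observation: a set of small value, collected at a high density threshold, is cheap, so the chunks that matter still fit beside it. The one-half bound then follows by examining a single scan, and its constant improves to $(1-\epsilon)/2$. The same observation proves the companion theorem for STREAMING-SMK. Both theorems are obtained with all their complexity bounds, and no external result is used.

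## 1 INTRODUCTION

An assistant with a long history must decide which pieces of that history are worth their tokens. Anonymous (2027) models this decision as submodular maximization under a knapsack constraint and studies two algorithms. STATIC-SMK may revisit every memory chunk, while STREAMING-SMK sees each chunk once.

Both algorithms accept a chunk when it fits and its gain per token reaches a threshold. A chunk can therefore be rejected for two reasons, and only rejection for low gain says anything about the optimum. Most of the existing analysis deals with rejection for lack of room. This suggests two questions:

- $\mathcal Q1$: *Can the full-access guarantee be proved without locating the step at which an optimal chunk stops fitting?*
- $\mathcal Q2$: *Can the streaming guarantee be proved without separate cases for pruned, overflowing and surviving instances?*

We answer both by choosing the threshold with the value $V$ of the **output** in mind. A set of value at most $V$, collected at density at least $\tau$, costs at most $V/\tau$. For a suitable $\tau$, no relevant chunk is rejected for lack of room.

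The contributions are:

- **A shorter proof of the main theorem.** The one-half bound reduces to one inequality about one scan. The granularity bound is a single induction over scans.
- **A direct streaming proof.** The smallest guess above the final pruning cutoff bounds the optimum from above.
- **No imported guarantee.** We also prove the bound on the online estimator, which Anonymous (2027) takes from Cui et al. (2025).

## 2 RELATED WORK

### 2.1 FULL-ACCESS SUBMODULAR OPTIMIZATION

The exponential bound for greedy selection goes back to Nemhauser et al. (1978) and Wolsey (1982), and decreasing thresholds to Badanidiyuru & Vondrák (2014). Yaroslavtsev et al. (2020) introduced the augmentation of greedy prefixes, analyzed through the costliest optimal element. We use that idea. The shortest proof of their ratio $1/2$ known to us is Theorem 7 of Feldman et al. (2020). It concerns exact greedy with every prefix augmented, so it does not cover a bounded threshold range or sparse checkpoints.

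The closest work is Li et al. (2022). Calibration, the density sweep and the robust branch of STATIC-SMK are their Algorithms 1–3, and the analysis of Anonymous (2027) follows theirs closely. Our Lemma 1 is their suffix argument. Our Lemma 3 replaces their analysis of the robust branch.

Examining one well-chosen threshold is a familiar device (Badanidiyuru et al., 2014). Pham (2024, Lemma 2) applies it within a decreasing sweep for non-monotone objectives, when one optimal element nearly fills the budget. That is the nearest precedent for Lemma 3, in which the threshold depends on the remaining budget and one argument covers all element sizes.

### 2.2 STREAMING SUBMODULAR OPTIMIZATION

STREAMING-SMK combines parallel guesses (Badanidiyuru et al., 2014), density thresholds backed by a best singleton (Huang et al., 2020), and pruning (Kazemi et al., 2019). Our overflow estimate and storage count are the standard ones from these works. The estimator OneStream is due to Cui et al. (2025). The idea that geometric growth makes old elements safe to delete, used in Lemma 4, appears in Kuhnle (2021).

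Other algorithms achieve better ratios. Recent preprints obtain $1-1/e$ with $O(n^2)$ queries (Jiang et al., 2026) and $1/2-\epsilon$ in one pass (arXiv:2612.11684). Our subject is the analysis of the two SOMC algorithms as given.

## 3 PRELIMINARY

### 3.1 PROBLEM FORMULATION

Let $\mathcal X$ consist of $n$ chunks with positive additive costs $c$. Let $f$ be monotone and submodular with $f(\emptyset)=0$. In particular, $f$ is subadditive. Write $S+u=S\cup\{u\}$ and $f(u\mid S)=f(S+u)-f(S)$. The *density* of $u$ is $f(u\mid S)/c(u)$.

Both algorithms discard chunks that exceed the budget and use costs only relative to it. We therefore **scale the budget to 1** and assume $c(u)\le1$. A set is *feasible* if it costs at most 1, and $\mathrm{OPT}$ is a feasible set of maximum value. Put $\beta=\max_u c(u)$ and fix $\epsilon\in(0,1/3)$.

### 3.2 ACCEPTED AND REJECTED CHUNKS

Let $\tau\ge0$. If $S$ is grown from $P$ by insertions of density at least $\tau$, summing the gains gives

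$$f(S)-f(P)\ge\tau\,\bigl(c(S)-c(P)\bigr).\tag{1}$$

If every $u\in T\setminus S$ has density at most $\tau$ with respect to some subset of $S$, monotonicity and submodularity give

$$f(T)\le f(S)+\sum_{u\in T\setminus S}f(u\mid S)\le f(S)+\tau\,c(T\setminus S).\tag{2}$$

## 4 METHODOLOGY

We restate the algorithms and their guarantees. Complete proofs are in the appendix.

### 4.1 FULL-ACCESS COMPRESSION

Let $\beta^\star_\epsilon=1-\ln\bigl(1/(1/2+\epsilon)\bigr)/(1-\epsilon)$. A *checkpoint* is a number $\epsilon(1+\epsilon)^j\le1$ with $j\in\mathbb Z_{\ge0}$. Let $\mathrm{Pref}(A,t)$ be the longest prefix of a list $A$ that costs at most $t$. We identify lists with their underlying sets.

**Algorithm 1 (STATIC-SMK).** Set $\alpha=1$ if $\beta\le\beta^\star_\epsilon$ (the *fast branch*), and $\alpha=1/\epsilon$ otherwise (the *robust branch*).

1. *Calibration.* Start from $R=\emptyset$ and scan $\mathcal X$, appending $u$ whenever $f(u\mid R)\ge c(u)f(R)$. Put $\Gamma=f(R)/4$.
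2. *Sweep.* Start from $A=\emptyset$ and $\tau=8\alpha\Gamma$. While $\tau>(1-\epsilon)\Gamma/e$, scan $\mathcal X\setminus A$, appending $u$ whenever $c(A+u)\le1$ and $f(u\mid A)\ge\tau c(u)$. After each scan, multiply $\tau$ by $1-\epsilon$.
3. *Output.* The fast branch returns $A$. The robust branch takes $P=\emptyset$ and $P=\mathrm{Pref}(A,t)$ for every checkpoint $t$, and extends each $P$ by the best chunk that fits, if any. It returns the best of these sets and $A$.

**Theorem 1 (Full-access guarantee).** *The output $S_{\mathrm{off}}$ is feasible, and*

$$f(S_{\mathrm{off}})\ge\max\Bigl\{\tfrac12-\epsilon,\ 1-e^{-(1-\epsilon)(1-\beta)}\Bigr\}f(\mathrm{OPT}).$$

*The fast branch makes $O(n/\epsilon)$ oracle calls and the robust branch makes $O(n\epsilon^{-1}\log(1/\epsilon))$. In the robust branch, $\frac12-\epsilon$ may be replaced by $\frac{1-\epsilon}2$.*

Apart from the last sentence, this is Theorem 1 of Anonymous (2027). It is proved in Appendix A.

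### 4.2 ONE-PASS COMPRESSION

Chunks now arrive in sequence and cost at most a known $\beta_s$. Let $\mathrm{OPT}_t$ be optimal among the first $t$ arrivals, and set

$$\kappa=\max\{\tfrac12,1-\beta_s\},\qquad\theta=\frac{1-\epsilon}{1+\kappa},\qquad\gamma=\theta\kappa,\qquad\rho=\frac{\kappa}{1+\kappa}.$$

**Online value estimation.** OneStream, with parameter $\hbar=2$, keeps an initially empty list $W$ divided into consecutive blocks. It appends an arrival $x$ if $f(x\mid W)\ge c(x)f(W)$. A block closes once its cost is at least 1. Whenever $W$ has four closed blocks, the oldest two are deleted.

After each arrival, the estimator reports the better of the longest feasible suffix of $W$ and the best singleton seen. Let $H_t$ be the largest value reported by time $t$, with $H_0=0$.

**Algorithm 2 (STREAMING-SMK).** Throughout, $Q$ is the best set seen among the reports and the sets $S_v$ below, and $LB=f(Q)$. Initially $Q=\emptyset$. A *guess* is an integer power of $1+\epsilon$. On the $t$-th arrival $x$:

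1. Update the estimator. If $H_t=0$, skip the remaining steps.
2. Delete active guesses below $LB/\gamma$. Activate each inactive guess $v\in[LB/\gamma,\,16H_t/\epsilon]$ with $S_v=\emptyset$.
3. For each active $v$, add $x$ to $S_v$ if $c(S_v+x)\le1$ and $f(x\mid S_v)\ge\theta v\,c(x)$.
4. Again delete active guesses below $LB/\gamma$.

**Theorem 2 (Streaming guarantee).** *After any number $t$ of arrivals, the set $Q_t$ is feasible and*

$$f(Q_t)\ge(\rho-\epsilon)f(\mathrm{OPT}_t).$$

*Processing $n$ arrivals takes $O(n\epsilon^{-1}\log(1/\epsilon))$ oracle calls. If, before scaling, the budget is $B_s$ and all costs are at least 1, the active sets hold $O(B_s/\epsilon)$ chunks.*

This is Theorem 2 of Anonymous (2027). It is proved in Appendix B.

## 5 COMPARISON OF PROOFS

Table 1 records what has been removed. The main savings are in the one-half bound and the streaming ratio. Calibration and the complexity counts use the known arguments, and the granularity bound uses the classical recurrence, applied once per scan.

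Table 1: Structure of the two analyses.

| | Anonymous (2027) | This paper |
|---|---|---|
| Lemmas for Theorem 1 | six | three |
| Sweep states examined | after each insertion | after each scan |
| Exponential recurrences | two | one |
| One-half bound | four main subcases, using three further lemmas | one inequality, evaluated in two cases |
| Ratio of the robust branch | $1/2-\epsilon$ | $1/2-\epsilon/2$ |
| Outcomes for the chosen streaming guess | pruned, overflows, or neither | never pruned, never overflows |
| Online estimator | cited | proved |

## 6 CONCLUSION

Both SOMC guarantees follow by examining thresholds at which the value of the output forces the budget to be slack. Rejections at those thresholds bound the optimum directly, which removes most of the case analysis.

## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been machine-checked.

# APPENDIX

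## A ANALYSIS OF STATIC-SMK

### A.1 CALIBRATION

Call a list *calibrated* if each of its chunks $u$ satisfies $f(u\mid P_u)\ge c(u)f(P_u)$, where $P_u$ is the set of chunks preceding $u$.

**Lemma 1.** *Let $W$ be calibrated. If its longest feasible suffix and each of its chunks have value at most $M$, then $f(W)\le4M$.*

*Proof.* We may assume that $W$ is infeasible. Let $Z$ be its shortest infeasible suffix and $P=W\setminus Z$. Since $Z$ is the longest feasible suffix plus one chunk, $f(Z)\le2M$. Since $c(Z)>1$, inequality (1) with $\tau=f(P)$ and subadditivity give $f(P)\le f(W)-f(P)\le f(Z)$. Hence $f(W)\le2f(Z)\le4M$. □

The approximation claim is trivial if $f(\mathrm{OPT})=0$. Scaling $f$ does not affect Algorithm 1, so for the rest of Appendix A assume $f(\mathrm{OPT})=1$.

Lemma 1 with $W=R$ and $M=1$ gives $\Gamma\le1$. Inequality (2) with $S=R$ and $\tau=f(R)$ gives $1\le2f(R)=8\Gamma$. Hence **the first threshold scanned is at least $\alpha$, and the last is at most $\Gamma/e\le1/e$.**

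### A.2 APPROXIMATION ANALYSIS

Let $A_\tau$ be the prefix of $A$ held at the end of the scan with threshold $\tau$. A chunk $u\notin A_\tau$ with $c(A_\tau+u)\le1$ also fitted when that scan examined it. It was therefore rejected for having density below $\tau$, and (2) applies to it.

**Lemma 2.** *In both branches, $f(A)\ge1-e^{-(1-\epsilon)(1-\beta)}$.*

*Proof.* Suppose not. We show by induction over scans that

$$1-f(A_\tau)\le\min\bigl\{e^{-(1-\epsilon)c(A_\tau)},\ \tau\bigr\}.\tag{3}$$

Let $P$ be the set at the start of the scan, and let $g=1-f(P)\ge0$. Then $g\le e^{-(1-\epsilon)c(P)}$ and $(1-\epsilon)g\le\tau$. For the first scan this holds because $P=\emptyset$ and $\tau\ge1$, and for later scans it is the induction hypothesis. By (1) and $1-x\le e^{-x}$,

$$1-f(A_\tau)\le g\,\bigl[1-(1-\epsilon)\bigl(c(A_\tau)-c(P)\bigr)\bigr]\le e^{-(1-\epsilon)c(A_\tau)}.$$

By our supposition the left side exceeds $e^{-(1-\epsilon)(1-\beta)}$, so $c(A_\tau)<1-\beta$. Every chunk therefore fits, and (2) gives $1\le f(A_\tau)+\tau$. This proves (3).

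At the last scan, (3) yields $f(A)\ge1-1/e$, contradicting the supposition. □

**Lemma 3.** *The output of the robust branch has value $V\ge(1-\epsilon)/2$.*

*Proof.* Suppose $V<(1-\epsilon)/2$. Let $r$ be a costliest chunk of $\mathrm{OPT}$ and put $b=1-c(r)$. Let $t$ be the largest checkpoint not exceeding $b$, or $t=1/2$ if $b<\epsilon$. The other optimal chunks cost at most $b$ in total, and each costs at most $\min\{c(r),1/2\}\le1-t$.

Since $1/e<1/(2t)<1/\epsilon=\alpha$, some scanned threshold satisfies

$$\frac{1-\epsilon}{2t}<\tau\le\frac1{2t}.$$

By (1), $c(A_\tau)\le V/\tau<t$. Every chunk of $\mathrm{OPT}\setminus\{r\}$ therefore fits beside $A_\tau$, and (2) with $S=A_\tau+r$ gives

$$1\le f(A_\tau+r)+\frac b{2t}.\tag{4}$$

If $b\ge\epsilon$, then $A_\tau+r$ lies in the feasible set $\mathrm{Pref}(A,t)+r$, whose value is at most $V$. Also $b<(1+\epsilon)t$. The right side of (4) is thus less than $\frac{1-\epsilon}2+\frac{1+\epsilon}2=1$.

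If $b<\epsilon$, then $f(A_\tau+r)\le f(A)+f(\{r\})\le2V$. The right side of (4) is thus less than $(1-\epsilon)+\epsilon=1$.

Either way, (4) is contradicted. □

*Proof of Theorem 1.* Every candidate is feasible, and the output has value at least $f(A)$. Lemma 2 thus gives the exponential bound in both branches. In the fast branch, $\beta\le\beta^\star_\epsilon$ says exactly that this bound is at least $1/2-\epsilon$. In the robust branch, Lemma 3 applies.

Calibration, each scan and each extension take $O(n)$ oracle calls. There are at most $2+\epsilon^{-1}\ln(8e\alpha)$ scans, and the robust branch makes $O(\epsilon^{-1}\log(1/\epsilon))$ extensions. Substituting $\alpha=1$ and $\alpha=1/\epsilon$ gives the stated counts. □

## B ANALYSIS OF STREAMING-SMK

Here the budget is still 1, but $f$ is not rescaled.

### B.1 ONLINE VALUE ESTIMATION

**Lemma 4.** *For every $t$, $f(\mathrm{OPT}_t)\le12H_t$.*

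*Proof.* The list $W$ is always calibrated, because deleting a prefix can only raise $f(u\mid P_u)$ and lower $f(P_u)$. By Lemma 1, $f(W)\le4H_t$ after each of the first $t$ arrivals. Let $U$ be the set of all chunks appended by time $t$. Every other arrival had density at most $4H_t$ with respect to a subset of $U$, so (2) gives $f(\mathrm{OPT}_t)\le f(U)+4H_t$.

It remains to show $f(U)\le2f(W)$ at time $t$. This is clear if nothing has been deleted. Otherwise, let $D_1,\dots,D_k$ be the deleted pairs of blocks in order, and let $D_{k+1}\subseteq W$ be the pair that survived the last deletion. The chunks of $D_{i+1}$ were appended in turn to the list $D_i$, and they cost at least 2 in total. By (1) and subadditivity,

$$2f(D_i)\le f(D_i\cup D_{i+1})-f(D_i)\le f(D_{i+1}).$$

Hence $f(U)\le f(W)+\sum_{i\le k}f(D_i)\le f(W)+f(D_{k+1})\le2f(W)$. □

### B.2 APPROXIMATION ANALYSIS

*Proof of Theorem 2 (ratio).* All reports and all sets $S_v$ are feasible, so $Q_t$ is feasible. Its value $V$ is at least $H_t$, and at least the value of every singleton and every set $S_v$ seen so far. If $V=0$, Lemma 4 finishes the proof. Otherwise, **let $v$ be the smallest guess with $\gamma v>V$.**

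Up to time $t$ we have $LB/\gamma<v$. So $v$ is activated at the first arrival $s\le t$ with $16H_s\ge\epsilon v$ and is never deleted. If there is no such arrival, set $s=t+1$ and $S_v=\emptyset$. Let $E$ consist of the chunks of $\mathrm{OPT}_t$ that arrive before time $s$. By Lemma 4, $f(E)\le12H_{s-1}<\epsilon v$.

No chunk $u$ passes the density test for $v$ and then fails to fit. Indeed, if it did, the current $S_v$ would satisfy $c(S_v)+c(u)>1$, so one of $S_v$ and $\{u\}$ would cost at least $\kappa$. By (1) and submodularity, each of these sets has value at least $\theta v$ times its cost. This would give $V\ge\theta\kappa v=\gamma v$, contrary to the choice of $v$.

At time $t$, every optimal chunk outside $S_v\cup E$ has therefore failed the density test. By (2) and the minimality of $v$,

$$f(\mathrm{OPT}_t)\le f(S_v)+f(E)+\theta v\le(\gamma+\epsilon+\theta)v=v\le\frac{1+\epsilon}{\gamma}V.$$

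Finally, $\gamma/(1+\epsilon)=\rho\,\frac{1-\epsilon}{1+\epsilon}\ge\rho(1-2\epsilon)\ge\rho-\epsilon$, since $\rho\le1/2$. □

### B.3 COMPLEXITY

*Proof of Theorem 2 (resources).* The estimator makes $O(1)$ oracle calls per arrival. The guesses used in step 3 lie in $[H_t/\gamma,\,16H_t/\epsilon]$, and $\gamma\le1$. There are thus $O(\epsilon^{-1}\log(1/\epsilon))$ of them, each taking $O(1)$ calls.

After step 4, every active guess satisfies $v\ge LB/\gamma$, and (1) gives $c(S_v)\le LB/(\theta v)$. Summing over the geometric grid,

$$\sum_vc(S_v)\le\frac\gamma\theta\sum_{j\ge0}(1+\epsilon)^{-j}\le1+\frac1\epsilon.$$

Each scaled cost is at least $1/B_s$, so these sets hold at most $(1+1/\epsilon)B_s$ chunks. During an update, the only additional chunk is the arriving one. □
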